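# On the Complexity of Global Necessary Reasons with Exceptions: A Dichotomy for Finite Boolean Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global necessary reason is a condition met by every instance to which a classifier assigns a given class. Minimal reasons of this kind are intractable for neural networks, and a few stray instances can make them vacuous. We study reasons that may fail on a fraction of the class, and determine for which finite languages of Boolean constraints good ones can be found efficiently. If the language is affine, uniform samples from the class suffice, whatever the classifier. For a fixed exception rate and a fixed slack in that rate, we compute a reason with no more models than the best one, in randomized time polynomial in the number of features and in the inverse of that reason's precision. For every other finite language, the problem is inapproximable on binary decision diagrams and on neural networks, unless NP = RP: for any fixed δ > 0, even if some condition has recall and precision at least 1 − δ, one cannot efficiently find a condition for which both are at least δ.

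## 1 Introduction

A global explanation describes how a classifier treats a whole class of instances. Calautti, Malizia, and Molinaro [CMM25], building on Ignatiev et al. [INM19], studied *global necessary reasons*: conjunctions of equalities and disequalities that hold throughout the class. The most informative ones are those with the fewest models. They showed that these can be computed in polynomial time for perceptrons and binary decision diagrams (BDDs), whereas the task is DP-hard for multilayer perceptrons (MLPs). They also asked how the complexity changes under other languages and other minimality criteria.

Requiring a condition to hold on *every* instance of the class is costly. It forces us to search a neural network for a single counterexample. It also makes the explanation fragile: adding $n+1$ instances to an exponentially large class over $n$ features can turn its minimal reason into a tautology. Yet an auditor would want to know that 99% of the approved applicants meet some condition.

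We therefore allow a condition to miss an $\varepsilon$ fraction of the class. This removes the property on which the algorithms of [CMM25] rest, since two reasons can no longer be conjoined into a better one. Choosing which instances to give up becomes an optimization problem. We show that, once the class can be sampled, the existence of a general efficient method for this problem is determined by the *language*.

On the positive side are the *affine* languages, whose constraints are linear systems modulo 2. They include the language of [CMM25]. For these we give a randomized algorithm that sees only uniform samples from the class. It returns a condition that misses at most an $\varepsilon+\gamma$ fraction of the class and has no more models than an optimal condition missing at most an $\varepsilon$ fraction. For fixed $\varepsilon<1$ and $\gamma>0$, its running time is polynomial in $n$ and $1/p$, where $p$ is a lower bound on the precision of the optimal condition. In particular, it runs in polynomial time, without a SAT solver, for every MLP whose class contains an inverse-polynomial fraction of all instances. The exact problem is DP-hard even when this fraction is at least $1/4$. Under standard assumptions, neither the slack $\gamma$ nor the dependence on $p$ can be removed.

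On the negative side are all other finite Boolean languages, including those that offer just binary implications or just binary disjunctions. Fix such a language and a constant $\delta>0$. Suppose that we are given a BDD whose class is described by some condition with recall and precision at least $1-\delta$. Unless NP = RP, we cannot efficiently find a condition with recall and precision at least $\delta$. This holds although the classes of a BDD can be counted and sampled, and although its exact minimal reason is easy to compute in every finite language.

## 2 Preliminaries

**Classification.** An *instance* is a vector in $\{0,1\}^n$, with $n\ge2$, and a *classifier* is a function $\mathcal M\colon\{0,1\}^n\to\{0,1\}$. Given $c\in\{0,1\}$, we call $A=\mathcal M^{-1}(c)$ *the class* and assume that it is nonempty. Its *frequency* is $|A|/2^n$.

We use the classifier families of [CMM25]. A *BDD* is a branching program in which no path tests a feature twice, and a *decision tree* is a tree-shaped BDD. A *perceptron* is a linear threshold function with rational weights. An *MLP* is a layered ReLU network with a threshold output. Boolean circuits, and hence BDDs, can be translated into MLPs in polynomial time [BMPS20].

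**Sampling.** A *sample* is an independent uniform element of $A$. Samples can be drawn in expected polynomial time for BDDs, by counting models bottom-up, and for perceptrons, by Dyer's uniform sampler for knapsack solutions [Dye03]. For any classifier, a class of frequency $q$ can be sampled with $1/q$ expected evaluations.

**Affine sets.** A subset of $\{0,1\}^n$ is *affine* if it is the solution set of a linear system modulo 2. Equivalently, it is closed under $(a,b,c)\mapsto a\oplus b\oplus c$. A nonempty affine set of dimension $d$ has $2^d$ elements, and Gaussian elimination lets us count and sample them.

**Computational complexity.** Logarithms are binary, and "with high probability" means with probability at least $1-2^{-n}$. We use four known results.

- **(F1)** If a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable CNF formula, then NP = RP [VV86].
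- **(F2)** For every constant $g$ there are constants $d\ge2$ and $\Delta$ for which the following is NP-hard. Given $k\ge1$ and a $d$-uniform hypergraph of maximum degree at most $\Delta$, distinguish the case that it has a vertex cover of size at most $k$ from the case that it has none of size at most $gk$ ([DGKR05]; see [GL17] for the degree bound).
- **(F3)** For some constant $\zeta>0$, it is NP-hard to approximate the independence number of a graph $(V,E)$ of maximum degree 3 within additive error $\zeta|V|$ [AK00].
- **(F4)** Under the randomized Exponential Time Hypothesis (ETH), $k$-Clique on $N$ vertices has no randomized $f(k)N^{o(k)}$-time algorithm, for any computable $f$ [CHKX06].

## 3 Global Necessary Reasons with Exceptions

A *language* is a finite nonempty set $\Gamma$ of Boolean relations. We write $r$ for its maximum arity, and call it *affine* if all its relations are affine. A *literal* is an expression $R(t_1,\dots,t_j)$ with $R\in\Gamma$ and each $t_i\in\{0,1,v_1,\dots,v_n\}$. There are $O(n^r)$ literals. A *condition* $\phi$ is a conjunction of literals, and $[\![\phi]\!]$ is its set of models. The empty condition is $\top$. The language of [CMM25] is $\{=,\ne\}$.

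The *recall* and *precision* of a condition are

$$\mathrm{rec}(\phi)=\frac{|A\cap[\![\phi]\!]|}{|A|},\qquad \mathrm{prec}(\phi)=\frac{|A\cap[\![\phi]\!]|}{|[\![\phi]\!]|},$$

where an unsatisfiable condition has precision 0. We also write $\mathrm{miss}(\phi)=1-\mathrm{rec}(\phi)$.

**Definition 3.1 (Reasons with exceptions).** A condition $\phi$ is an *$\varepsilon$-necessary reason* if $\mathrm{miss}(\phi)\le\varepsilon$. It is *minimal* if no $\varepsilon$-necessary reason has fewer models.

For $\varepsilon=0$ this is the notion of [CMM25], and the conjunction of all necessary literals is a minimal reason. That recipe fails for $\varepsilon>0$. If $A$ consists of the $n$ unit vectors, each literal $v_i=0$ is $(1/n)$-necessary, but their conjunction misses the entire class.

**Definition 3.2 (Fidelity).** The *fidelity* of $\phi$ is $\min\{\mathrm{rec}(\phi),\mathrm{prec}(\phi)\}$.

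High fidelity means that a condition is both nearly necessary and nearly sufficient. We study the following problems.

> **Problem:** FindFaithful[Γ]
> **Input:** A classifier $\mathcal M$ and a class $c$.
> **Output:** A condition of maximum fidelity.

> **Problem:** FindMinTolerant[Γ]
> **Input:** $\mathcal M$, $c$, and rationals $\varepsilon\in[0,1)$ and $\gamma,p\in(0,1]$.
> **Output:** An $(\varepsilon+\gamma)$-necessary reason with no more models than any $\varepsilon$-necessary reason of precision at least $p$.

**Remark:** The language is always fixed, and hidden constants may depend on it. Throughout, $\alpha=1-\varepsilon$.

## 4 Complexity Analysis

Our main result is the following dichotomy. Table 1 compares it with the exact setting. Proofs omitted from this section are in the appendix.

**Theorem 4.1.** *Let $\Gamma$ be a language and let $0<\delta<1/2$.*

1. *If $\Gamma$ is affine, there is a randomized algorithm that, for every classifier, returns with high probability a condition whose fidelity is within $\delta$ of the maximum. Its running time, number of samples, and number of classifier evaluations are $n^{O(\log(1/\delta))}\,2^{O(\log^2(1/\delta))}$.*
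2. *If $\Gamma$ is not affine and NP ≠ RP, no randomized polynomial-time algorithm has the following property: given a BDD whose class admits a condition of fidelity at least $1-\delta$, it returns with probability at least $2/3$ a condition of fidelity at least $\delta$. The same holds for MLPs, even with access to samples.*

| | Perceptrons | BDDs | MLPs |
|---|---|---|---|
| Exact minimal reason over $\{=,\ne\}$ [CMM25] | polynomial | polynomial | DP-hard |
| FindFaithful, $\Gamma$ affine | scheme | scheme | scheme, given samples |
| FindFaithful, $\Gamma$ not affine | open | inapproximable | inapproximable |

*Table 1. "Scheme" and "inapproximable" refer to parts 1 and 2 of Theorem 4.1. Samples for an MLP can be generated efficiently when its class has inverse-polynomial frequency.*

### 4.1 The Case of Affine Languages

Without exceptions, a single minimal reason entails all the others. With exceptions, a short list can take over this role.

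**Theorem 4.2.** *Let $\Gamma$ be affine. Given $\varepsilon,\gamma,p$ and samples, one can compute in time*

$$T=n^{O(\log(2/\alpha))}\,\bigl(2+\varepsilon/\gamma\bigr)^{O(\log(2/(\alpha p)))}\,\gamma^{-O(1)}$$

*a list of conditions that has the following property with high probability. For every $\varepsilon$-necessary reason $\phi$ of precision at least $p$, the list contains a condition $\psi$ with $\psi\models\phi$ and $\mathrm{miss}(\psi)\le\mathrm{miss}(\phi)+\gamma$.*

The plan is to find a condition that entails the unknown $\phi$ and falls short of it by few dimensions, and then to recover those dimensions from samples. We state two lemmas for general distributions, since this will be useful later.

A distribution $\nu$ is *$\kappa$-spread* on an affine set $U$ if $\nu(W)\le\kappa^j\nu(U)$ for every affine $W\subseteq U$ of codimension $j$. The uniform distribution is $\frac12$-spread on every affine set. The first lemma says that a dense set cannot nearly satisfy many independent equations.

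**Lemma 4.3.** *For every $\kappa\in[1/2,1)$ there are $\beta\in(0,1/4)$ and $\lambda>0$ with the following property. Let $\nu$ be $\kappa$-spread on $U$, and let $B\subseteq U$ satisfy $\nu(B)\ge\rho\,\nu(U)>0$. Let $W_1,\dots,W_m$ be affine sets with $\nu(W_i\mid B)\ge1-\beta$. If $U\cap W_1\cap\dots\cap W_m$ is nonempty, its codimension in $U$ is at most $\log(2/\rho)/\lambda$.*

*Proof.* Let $h$ be the binary entropy function. Choose $\beta$ small enough that $2^{h(2\beta)}\kappa^{1-2\beta}=2^{-\lambda}$ with $\lambda>0$.

Let $k$ be the codimension. Among the equations defining the $W_i$, select $k$ that are linearly independent on $U$. Each fails with probability at most $\beta$ under $\nu(\cdot\mid B)$. By Markov's inequality, at least half of the mass of $B$ violates at most $2\beta k$ of them. Any $j$ of the equations define a subset of $U$ of codimension $j$. A union bound therefore gives

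$$\frac\rho2\le\binom{k}{\lfloor2\beta k\rfloor}\kappa^{\,k-\lfloor2\beta k\rfloor}\le2^{-\lambda k}.\qquad\square$$

To apply this lemma, we need literals that usually hold on $A\cap[\![\phi]\!]$, whereas we can only sample $A$. The second lemma overcomes this by filtering the samples. A *context* is a conjunction of literals and negated literals.

**Lemma 4.4.** *Let $\mu$ be a distribution, let $\phi$ be a condition with $\mu(\phi)\ge\alpha$, and let $\beta\in(0,1)$. There is a context $\chi$ with at most $J=\lfloor(8/\beta)\ln(1/\alpha)\rfloor$ conjuncts such that:*

- *(a) $\mu(\neg\ell\mid\chi)\le\beta/8$ for every literal $\ell$ of $\phi$;*
- *(b) every literal $\ell$ with $\mu(\neg\ell\mid\chi)\le\beta/2$ has $\mu(\neg\ell\mid\chi\wedge\phi)\le\beta$;*
- *(c) $\mu(\chi\mid\phi)\ge\alpha^{\log(1/\beta)}$.*

*Proof.* Start with $\chi=\top$ and track $\mu(\phi\mid\chi)$, which is initially at least $\alpha$.

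If (a) fails for $\ell$, add $\ell$ to $\chi$. This multiplies $\mu(\phi\mid\chi)$ by at least $1/(1-\beta/8)\ge e^{\beta/8}$ and leaves $\mu(\chi\mid\phi)$ unchanged.

If (b) fails for $\ell$, add $\neg\ell$. This multiplies $\mu(\phi\mid\chi)$ by $\mu(\neg\ell\mid\chi\wedge\phi)/\mu(\neg\ell\mid\chi)\ge2$, and it multiplies $\mu(\chi\mid\phi)$ by at least $\beta$.

Since $\mu(\phi\mid\chi)\le1$, the process stops within $J$ steps. At most $\log(1/\alpha)$ of them are of the second kind, which gives (c). $\square$

Fix $\beta$ as in Lemma 4.3 for $\kappa=1/2$. The list is built by repeating the following trial.

> **Algorithm 1:** One trial for an affine language
>
> 1. Choose $j\in\{0,\dots,J\}$ uniformly. Let $\chi$ be a conjunction of $j$ uniformly chosen literals or negated literals.
> 2. Draw $O(\alpha^{-1-\log(1/\beta)}\log n)$ samples and keep those satisfying $\chi$. Let $\Lambda$ consist of the literals violated by at most a $\beta/4$ fraction of the kept samples.
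> 3. Draw a sample $x_0$. Let $\psi$ be the conjunction of the literals in $\Lambda$ that $x_0$ satisfies. Add $\psi$ to the list.
> 4. Repeat $n$ times: draw $\lceil1/\gamma\rceil$ samples. If one of them violates $\psi$, take the first such sample, delete from $\psi$ all literals that it violates, and add the new $\psi$ to the list.

*Proof of Theorem 4.2.* Let $\nu$ be uniform and let $\mu=\nu(\cdot\mid A)$. Fix $\phi$ as in the statement and put $U=[\![\phi]\!]$. We use only the following facts about $\nu$ and $U$:

$$[\![\phi]\!]\subseteq U,\qquad \nu\text{ is }\kappa\text{-spread on }U,\qquad \nu(A\cap[\![\phi]\!])\ge p\,\nu(U).\tag{1}$$

With probability $n^{-O(J)}$, step 1 selects the context of Lemma 4.4. By (c), $\mu(\chi)\ge\alpha^{1+\log(1/\beta)}$. Chernoff bounds then show that, with probability at least $1/2$, step 2 estimates every $\mu(\neg\ell\mid\chi)$ within $\beta/8$. In that case $\Lambda$ contains all literals of $\phi$, by (a). Moreover, every literal in $\Lambda$ has probability at least $1-\beta$ under $\mu(\cdot\mid\chi\wedge\phi)$, by (b).

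With probability at least $\alpha$, we have $x_0\models\phi$. The condition $\psi$ of step 3 is then satisfiable and contains all literals of $\phi$. Apply Lemma 4.3 to the literals of $\psi$, with $B=A\cap[\![\chi\wedge\phi]\!]$ and $\rho=p\,\alpha^{\log(1/\beta)}$. It follows that $[\![\psi]\!]$ has codimension at most $k=O(\log(2/(\alpha p)))$ in $U$, and hence in $[\![\phi]\!]$.

Now consider a round of step 4 in which $\psi$ still contains all literals of $\phi$ and $\mathrm{miss}(\psi)>\mathrm{miss}(\phi)+\gamma$. A violating sample is found with probability at least $1/2$. Given that one is found, it satisfies $\phi$ with probability

$$\frac{\mathrm{miss}(\psi)-\mathrm{miss}(\phi)}{\mathrm{miss}(\psi)}\ge\frac{\gamma}{\varepsilon+\gamma}.$$

When this happens, no literal of $\phi$ is deleted and $[\![\psi]\!]$ gains a model, so its dimension increases. There can be at most $\min\{k,n\}$ such increases. Thus one trial lists a suitable $\psi$ with probability at least

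$$\sigma=n^{-O(J)}\cdot\frac\alpha2\cdot\Bigl(\frac{\gamma}{2\varepsilon+2\gamma}\Bigr)^{k}.$$

The desired conclusion depends only on $[\![\phi]\!]$, and there are at most $2^{n^2+n}$ nonempty affine sets. After $\lceil(n^2+2n)/\sigma\rceil$ trials it therefore holds for all $\phi$ simultaneously, except with probability $2^{-n-1}$. Each trial takes time polynomial in $n$, $1/\alpha$ and $1/\gamma$. $\square$

*Proof of Theorem 4.1(1).* If the maximum fidelity is below $\delta$, any output is correct. Otherwise let $\phi$ be optimal, and apply Theorem 4.2 with $\alpha=p=\delta$ and $\gamma=\delta^2/2$. Some listed $\psi\models\phi$ has $\mathrm{rec}(\psi)\ge(1-\delta/2)\,\mathrm{rec}(\phi)$. It has no more models than $\phi$, so also $\mathrm{prec}(\psi)\ge(1-\delta/2)\,\mathrm{prec}(\phi)$.

Estimate the recall of each listed condition from fresh samples, and its precision by evaluating $\mathcal M$ on random models, both within $\delta/4$. Return the condition with the best estimated fidelity. $\square$

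### 4.2 The Case of Non-Affine Languages

The lower bound starts by showing that an algorithm with a very weak guarantee can be turned into one that misses very few instances. The idea is to run it on many independent copies of the class and then fix all copies but one.

**Lemma 4.5.** *Suppose that an algorithm for BDDs as in Theorem 4.1(2) exists, and let $C=\lceil6r/\delta^2\rceil$. Then there is a randomized algorithm $\mathcal W$ that takes a BDD and $\eta\in(0,\delta]$, and runs in time polynomial in the input size and $1/\eta$. Whenever some condition has fidelity at least $1-\eta$, it returns with probability at least $1/C$ a condition $\psi$ such that*

$$\mathrm{miss}(\psi)\le C\eta\qquad\text{and}\qquad|[\![\psi]\!]|\le C|A|.\tag{2}$$

Next, non-affine languages fall into two kinds. Say that $\Gamma$ *implements* a relation $R(\bar x)$ if there is a condition on $\bar x$ and auxiliary variables such that each tuple of $R$ extends to exactly one model, and each other tuple extends to none.

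**Lemma 4.6.** *If $\Gamma$ is not affine, then at least one of the following holds:*

1. *$\Gamma$ implements $\neg(x\wedge y)$ or $x\vee y$;*
2. *every relation of $\Gamma$ is closed under coordinatewise $\wedge$ and $\vee$, and some literal is equivalent to $x\to y$.*

Each kind has its own reduction.

**Lemma 4.7.** *In case 1 of Lemma 4.6, the existence of $\mathcal W$ implies NP = RP.*

Here the class is assembled from many graphs, only one of which has a $k$-clique. A condition that covers the whole part belonging to that graph has too many models. The exceptions made by $\mathcal W$ therefore help to locate the clique.

**Lemma 4.8.** *In case 2 of Lemma 4.6, the existence of $\mathcal W$ implies NP = RP.*

Here the class has one small part for each vertex of a hypergraph. Models are closed under $\vee$, so covering the parts of all vertices of an edge creates too many models. The exceptions therefore reveal a vertex cover.

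These four lemmas prove Theorem 4.1(2) for BDDs. The claim for MLPs follows by translating the BDD into an MLP and using the BDD to generate samples.

### 4.3 Computing Minimal Reasons with Exceptions

We now turn to the minimality criterion of Definition 3.1.

**Upper bounds.** The list of Theorem 4.2 lets us match the optimal number of models with no loss.

**Theorem 4.9.** *For affine $\Gamma$, FindMinTolerant[Γ] can be solved with high probability, from samples alone, in time $T$.*

*Proof.* Build the list with slack $\gamma/2$ and add $\top$ to it. Estimate the miss rate of each member within $\gamma/4$, and keep the members with estimate at most $\varepsilon+3\gamma/4$. They are all $(\varepsilon+\gamma)$-necessary. Each $\varepsilon$-necessary reason of precision at least $p$ is entailed by one of them. Return one of least dimension. $\square$

For fixed $\varepsilon$ and $\gamma$, the bound $T$ is polynomial in $n$ and $1/p$. Small exception rates are also affordable: if $\varepsilon\le1/2$ and $\gamma$ is a fixed fraction of $\varepsilon$, then $T$ is polynomial in $n$, $1/p$ and $1/\varepsilon$.

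**Corollary 4.10.** *Fix an affine $\Gamma$, $\varepsilon<1$ and $\gamma>0$. Given an MLP $\mathcal M$ and a lower bound $q$ on the frequency of its class, one can compute with high probability an $(\varepsilon+\gamma)$-necessary reason with no more models than a minimal $\varepsilon$-necessary reason. The running time is polynomial in the size of $\mathcal M$ and $1/q$.*

*Proof.* Use rejection sampling, and note that every $\varepsilon$-necessary reason has precision at least $\alpha q$. $\square$

In contrast, the DP-hardness reduction of [CMM25] produces classes of frequency at least $1/4$. The list also handles a bounded number of alternatives.

**Corollary 4.11.** *Fix an affine $\Gamma$, $s\ge1$, $\varepsilon<1$ and $\gamma>0$. Theorem 4.9 holds, with time polynomial in $n$ and $1/p$, when reasons are disjunctions of at most $s$ conditions.*

**A Note on Non-Uniform Distributions.** Suppose that instances follow a distribution $\nu$ in which each feature, given the preceding ones, takes each value with probability at most a constant $\kappa<1$. Features may thus be biased and dependent. Take samples and miss rates with respect to $\nu(\cdot\mid A)$, and suppose that $\nu(A)\ge q$.

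In an affine set of codimension $j$, some $j$ features are determined by the features preceding them. Hence $\nu$ is $\kappa$-spread on the whole cube, and (1) holds for every $\varepsilon$-necessary reason with $U=\{0,1\}^n$ and $p=\alpha q$. Theorems 4.2 and 4.9 therefore hold with this $p$ in the time bound and no precision requirement. The constants, including $\beta$, now depend on $\kappa$.

**Lower bounds.** Unless NP = RP, Theorem 4.9 extends to no other language. Indeed, suppose that some condition has fidelity at least $0.9$, and take $\varepsilon=\gamma=0.1$ and $p=0.9$. Any valid output has recall at least $0.8$ and at most $|A|/0.9$ models. Its fidelity is thus at least $0.72$, contrary to Theorem 4.1(2).

For the language of [CMM25], both restrictions in Theorem 4.9 are needed.

**Theorem 4.12.** *Let $\Gamma=\{=,\ne\}$, and consider decision trees and inputs with $\varepsilon\le3/4$.*

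1. *There is a constant $\gamma>0$ for which FindMinTolerant[Γ] with $p=2^{-n}$ has no randomized polynomial-time algorithm, unless NP = RP.*
2. *Under randomized ETH, FindMinTolerant[Γ] has no randomized algorithm running in time $f(p)\,(|\mathcal M|/\gamma)^{o(\log(1/p))}$, for any computable $f$.*

## 5 Related Work

The closest work is [CMM25], which treats $\varepsilon=0$ for the language $\{=,\ne\}$. Probabilistic global explanations have been studied by Koriche and Bounia [KB26] and by Bassan et al. [BHK26]. Their explanations are sets of features, whereas ours are conditions describing one class.

Definition 3.1 is a discrete minimum-volume set problem. Gao et al. [GSSV25] study such problems for arbitrary distributions on $\mathbb R^d$, also with slack in coverage. They compete with balls and unions of balls, and for balls they lose a factor $\exp(\tilde O(\sqrt d))$ in volume. Our guarantee loses nothing in volume, but its cost depends on precision.

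De et al. [DDS12] introduced learning from uniform satisfying assignments, with error measured relative to the size of the class. They assume that the target belongs to a known family, whereas our classes are arbitrary. Their lower bounds, including one for monotone 2-CNF, are cryptographic and concern the construction of a sampler. Ours hold when a sampler is given.

Under arbitrary distributions, agnostic learning of conjunctions is NP-hard even with halfspaces as hypotheses [FGRW12]. Ten Cate [tC26] classifies empirical risk minimization for formulas over a fixed set of connectives, and there conjunctions and parities are hard cases.

Affine languages are also the tractable cases of Boolean counting [CH96, DGJ10], and Lemma 4.6 follows the case analyses in those papers. However, approximate counting for implications is not known to be NP-hard, so Lemma 4.8 needs a different source of hardness.

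Several of our techniques have earlier origins. Lemma 4.3 is a variant of Chang's lemma [Cha02]. Step 4 of Algorithm 1 is Valiant's elimination rule [Val84]. Relying on a few samples all lying in the unknown target is an idea used in [BHI02, DDS12, CPS25]. Lemma 4.5 uses the standard sensitivity argument for bounded-width formulas [Bop97]. Lemma 4.7 combines the blow-up technique from approximate counting [JVV86], local patterns as in inverse satisfiability [KS98], and list pruning as for membership-comparable sets [Ogi95].

## 6 Summary and Outlook

Assuming NP ≠ RP, the affine languages are exactly the finite Boolean languages in which near-optimal global reasons with exceptions can be found efficiently for every classifier whose class can be sampled. For those languages, allowing exceptions makes frequent classes of neural networks explainable in polynomial time.

Our hard instances for non-affine languages are BDDs with rare classes. The complexity of those languages on perceptrons and on frequent classes is left open. Also, Algorithm 1 never evaluates the classifier on instances of its own choice. Such queries might reduce its dependence on $\alpha$, or allow parity constraints of unbounded length.

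## Appendix A: Detailed Proofs

### Proof of Lemma 4.5

Let $M=\lfloor\delta/\eta\rfloor\ge\delta/(2\eta)$. Concatenating $M$ copies of the BDD on disjoint blocks of features gives a BDD with class $A^M$. Copying the promised condition to each block gives fidelity at least $(1-\eta)^M\ge1-\delta$. With probability at least $2/3$, the assumed algorithm thus returns a condition $\Phi$ with recall at least $\delta$ and at most $|A|^M/\delta$ models.

Choose a block $j$ uniformly, substitute independent samples from $A$ for all other blocks, and output the resulting condition $\psi$. Let $R$ be its recall on $A$. Then $\mathbb E[R]\ge\delta$.

Draw $x$ uniformly from $A^M$, and obtain $y$ by resampling block $j$. Then

$$\mathbb E[R(1-R)]=\Pr[x\models\Phi,\ y\not\models\Phi]\le r/M.$$

To see the inequality, note that in this event the first literal violated by $y$ must involve block $j$. That literal involves at most $r$ blocks, and $j$ is independent of $y$.

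Put $\tau=2r/(\delta M)\le4r\eta/\delta^2$. Outcomes with $1-R>\tau$ contribute at most $r/(M\tau)=\delta/2$ to $\mathbb E[R]$. Hence $\Pr[\mathrm{miss}(\psi)\le\tau]\ge\delta/2$.

The expected number of models of $\psi$ is at most $|[\![\Phi]\!]|/|A|^{M-1}\le|A|/\delta$. So this number exceeds $4|A|/\delta^2$ with probability at most $\delta/4$. Altogether, (2) holds with probability at least $\frac23\cdot\frac\delta4\ge1/C$. $\square$

### Proof of Lemma 4.6

Suppose first that all relations are closed under $\wedge$ and $\vee$. Let $R\in\Gamma$ be non-affine, with least tuple $a$ and greatest tuple $c$. Some $b\in R$ has $a\oplus b\oplus c\notin R$. Otherwise $R$ would be a Boolean algebra on the coordinates where $a$ and $c$ differ, and hence affine. Put constants where $a$ and $c$ agree, put $y$ where $b$ differs from $a$, and put $x$ elsewhere. The resulting literal is $x\to y$.

Otherwise, some relation contains tuples $a,b$ but omits $a\wedge b$ or $a\vee b$. Put constants where they agree, $x$ where $a$ is larger, and $y$ where $b$ is larger. The resulting literal accepts $10$ and $01$, and rejects $00$ or $11$. We are done unless it is $x\ne y$. In that case, negated variables are available as uniquely determined auxiliary variables.

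Take $R\in\Gamma$ and $a,b,c\in R$ with $a\oplus b\oplus c\notin R$. At each coordinate, either the three tuples agree or exactly one differs from the other two. We can therefore substitute constants and possibly negated variables $x,y,z$ so that $100$, $010$, $001$ and $111$ yield $a$, $b$, $c$ and $a\oplus b\oplus c$, respectively. This implements a ternary relation $S$ that contains $100,010,001$ but not $111$.

We are done if fixing one argument of $S$ to 0 gives one of the two desired relations. If not, the tuples $000,110,101,011$ are either all in $S$ or all outside it. In the first case, $S(x,y,1)$ is $\neg(x\wedge y)$. In the second, $S$ says that exactly one argument is 1, which implements $\neg(x\wedge y)$ with auxiliary variable $z$. $\square$

### Proof of Lemma 4.7

By exchanging 0 and 1 if necessary, assume that a condition $\mathrm{nand}(x,y,\bar w)$ implements $\neg(x\wedge y)$. Then $x=0$ is expressed by $\mathrm{nand}(x,1,\bar w_0)$, where $\bar w_0$ is the extension of $(0,1)$.

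Given integers $u$ and $k>2r$, put

$$m=(u+1)^{2r},\quad t=2^{2r+5}C^2m,\quad \eta=2/t,\quad b=u+2r+1+2\lceil\log(Ctm)\rceil,\quad D=(2k-1)b.$$

Let $G_1,\dots,G_t$ be disjoint graphs with $u$ vertices each, of which exactly one, $G_{i^*}$, has a $k$-clique. We show how to find at most $t/2$ indices that include $i^*$.

**The class.** For each graph, list all its cliques of size at most $2r$, and repeat the empty clique until the list has $m$ entries. Give each vertex a block of $2b$ features. Give each entry $K$ a private block $P_K$ of $D-2b|K|\ge b$ features. These are the *base* features. Let $F_K$ consist of $P_K$ and the blocks of the vertices of $K$, so that $|F_K|=D$.

Two base features *conflict* if no $F_K$ contains both. For each conflicting pair $x,y$, add fresh auxiliary features $\bar w$ and the constraint $\mathrm{nand}(x,y,\bar w)$. Let $\Theta$ be the conjunction of these constraints. We identify a model of $\Theta$ with its base features, which determine it. On such models, any literal depends on at most $2r$ base features.

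Let $Q_K$ be the set of assignments that vanish outside $F_K$ and have a 1 in $P_K$. These sets are pairwise disjoint, and $2^{D-1}\le|Q_K|\le2^D$. Let $A_i$ be their union over the entries of $G_i$, and let $A=\bigcup_iA_i$.

A BDD for $A$ can be built in polynomial time. It reads private features until it finds a 1, rejecting if there is none. This determines $K$. Each auxiliary feature now depends on at most one feature of $F_K$. The BDD goes through $F_K$, reads each feature not yet read, and checks the auxiliary features attached to each feature. Finally, it checks that all remaining features have their forced values.

**A faithful condition exists.** Conjoin $\Theta$ with $x=0$ for all base features belonging to $G_{i^*}$. This condition misses exactly $A_{i^*}$, which is at most a $2/t$ fraction of $A$.

A model with a 1 in $P_K$ lies in $Q_K$. In a model whose private features all vanish, the nonzero vertex blocks form a clique in a single graph other than $G_{i^*}$. So at most $t\,2^u2^{2b(k-1)}=t\,2^{u-b}2^D$ models lie outside $A$. At least $2^{D-1}$ lie inside, so the precision is at least $1-t\,2^{u-b+1}\ge1-\eta$.

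**Decoding.** For a condition $\psi$, let $I(\psi)=\{i:A_i\not\subseteq[\![\psi]\!]\}$. An assignment to at most $2r$ base features extends to $Q_K$ exactly when its ones lie in $F_K$, because $|P_K|>2r$. Hence $I(\psi)$ can be computed in polynomial time, literal by literal.

Suppose that $\psi$ satisfies (2). A literal that fails somewhere on $Q_K$ fails on at least $2^{D-2r}-2^{D-b}\ge2^{D-2r-1}$ of its points. Thus $|I(\psi)|\,2^{D-2r-1}\le C\eta\,tm2^D$, which gives $|I(\psi)|\le t/(8C)$.

We claim that $i^*\in I(\psi)$. Suppose not, and consider any assignment supported on the blocks of a fixed $k$-clique of $G_{i^*}$. It is a model of $\Theta$. On any $2r$ base features, it agrees with a point of $Q_K$ for some subclique $K$ of size at most $2r$. It therefore satisfies every literal of $\psi$. This gives

$$|[\![\psi]\!]|\ge2^{2bk}=2^{D+b}>Ctm2^D\ge C|A|,$$

contradicting (2).

Run $\mathcal W$ independently $N$ times, and ignore runs with $|I(\psi)|>t/(8C)$. Keep the indices that occur in at least $N/(4C)$ of the remaining sets. At most $t/2$ indices are kept. By a Chernoff bound, $i^*$ is among them except with probability $2^{-\Omega(N)}$.

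**Solving satisfiability.** Let $F$ be a uniquely satisfiable CNF formula. The standard reduction to Clique turns each partial assignment into a graph that has a $k$-clique exactly when the assignment extends to a model of $F$. By adding universal and isolated vertices, we can make $u$ and $k>2r$ depend only on $F$, with $u$ polynomial in $|F|$.

Maintain at most $t/2$ assignments to the first $j$ variables, one of which extends to the model. Extend each by both values of the next variable. Form the corresponding graphs, add edgeless graphs to reach $t$, and prune the list as above. For polynomially large $N$, the correct assignment survives all rounds with probability at least $2/3$. By (F1), NP = RP. $\square$

### Proof of Lemma 4.8

Apply (F2) with $g=128C$. Let $(V,E)$ and $k\le|V|$ be an instance, with constants $d$ and $\Delta$. Put

$$a=2d(3\Delta+4)+3,\qquad W_j=2^{(d-1)a}+2^{ja},\qquad\theta=2^a/W_1.$$

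Then $1\le W_j/W_0\le2$ for $j<d$, whereas $W_d/W_0\ge2^{a-1}$. Also, $1/\theta$ is an integer and is at least 2. Let

$$L=\lceil\log|V|\rceil+L_0,\qquad\omega=2^{-(2\Delta+3)L},\qquad\eta=k\omega\le2^{-L},$$

where $L_0$ is a sufficiently large constant. Note that $1/\eta$ is polynomial in $|V|$.

**The class.** We define a conjunction $\Theta$ of implications. Each vertex $v$ has a feature $z_v$ and a block $Y_v$, with $z_v\to y$ for all $y\in Y_v$. Each edge $e$ has $L$ *cells*. A cell has its own fresh features:

- a *switch* $s$;
- a block $Y$ of $(d-1)a$ features, with $s\to y$ for all $y\in Y$;
- for each $v\in e$, a block $X_v$ of $a$ features, with $x\to s$ and $x\to z_v$ for all $x\in X_v$.

Let $Z(S)$ count the models of $\Theta$ with $\{v:z_v=1\}=S$. A cell of $e$ has $2^{(d-1)a}$ assignments with its switch off, and $2^{|S\cap e|a}$ with it on. Hence

$$\frac{Z(S)}{Z(\emptyset)}=\prod_{v\in S}2^{-|Y_v|}\prod_{e\in E}\Bigl(\frac{W_{|S\cap e|}}{W_0}\Bigr)^{L}.\tag{3}$$

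Choose $|Y_v|$ so that $\omega/2<Z(\{v\})/Z(\emptyset)\le\omega$. By (3), we have $2^{-(3\Delta+4)L}\le2^{-|Y_v|}\le\omega$.

Let $A_\emptyset$ and $A_v$ be the sets of models with $S=\emptyset$ and $S=\{v\}$, respectively, and let $A$ be the union of all these sets. Then $|A|\le2Z(\emptyset)$, so each $A_v$ is at least an $\omega/4$ fraction of $A$. A polynomial-size BDD for $A$ reads the $z_v$, remembers which one is 1, if any, and then checks each block $Y_v$ and each cell separately.

**A faithful condition exists.** Suppose that there is a vertex cover of size at most $k$. Conjoin $\Theta$ with $z_v\to0$ for its vertices. This condition contains $A_\emptyset$ and has miss rate at most $k\omega=\eta$.

For each of its models outside $A$, the set $S$ has at least two vertices and contains no edge. For such $S$, (3) is at most $(\omega2^{\Delta L})^{|S|}$. The number of these models, divided by $Z(\emptyset)$, is therefore at most

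$$\sum_{j\ge2}\bigl(|V|\,\omega\,2^{\Delta L}\bigr)^j\le2\cdot2^{-(2\Delta+4)L}\le\omega.$$

Thus the fidelity is at least $1-\eta$.

**Clean features.** Suppose that $\psi$ satisfies (2). Its set of models is closed under $\wedge$ and $\vee$. For a feature $f$, let ${\uparrow}f$ consist of $f$ and all features reachable from it along the implications of $\Theta$. Call $f$ *clean* if the indicator vector of ${\uparrow}f$ satisfies $\psi$. We use two facts.

- (i) A nonzero model of $\Theta$ whose true features are all clean satisfies $\psi$. Indeed, it is the join of the corresponding indicator vectors.
- (ii) If $f$ is not clean, there is a feature $f'\notin{\uparrow}f$ such that no model of $\Theta\wedge\psi$ has $f=1$ and $f'=0$. If no model has $f=1$, any $f'\notin{\uparrow}f$ will do. Otherwise, the meet of all models with $f=1$ is itself a model, and its set of true features strictly contains ${\uparrow}f$.

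Under the uniform distribution on $A_\emptyset$ or $A_v$, the cells are independent. A switch is on with probability $\theta$ if we are in $A_v$ and its edge contains $v$, and with probability $1/W_0$ otherwise. Both values are at most $1/2$. Given the switches, every other feature is either forced or an independent fair bit. A feature is forced to 1 only if it lies in ${\uparrow}s$ for a switch $s$ that is on or, in the case of $A_v$, in ${\uparrow}z_v$.

All switches and all features in blocks $Y$ and $Y_v$ are clean. To see this, let $f$ be such a feature and let $f'\notin{\uparrow}f$. In $A_\emptyset$, the event $f=1,\ f'=0$ has probability at least $1/(4W_0)$ if $f$ is a switch, and at least $1/8$ otherwise. If $f$ were not clean, (ii) would give $\mathrm{miss}(\psi)\ge1/(16W_0)$, which exceeds $C\eta$ for large $L_0$.

**Decoding.** *Flag* a vertex $v$ if $z_v$ is not clean, or if some edge containing $v$ has at least $1/\theta$ cells whose block $X_v$ contains an unclean feature. The flagged vertices can be computed in polynomial time.

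We first show that $\psi$ misses at least $1/32$ of $A_v$ for each flagged $v$. If $z_v$ is not clean, the feature given by (ii) is 0 on at least a quarter of $A_v$.

Otherwise, fix $1/\theta$ cells as in the definition. In the $i$-th cell, choose an unclean $f_i\in X_v$, and let $f_i'$ be given by (ii). Let $\mathcal E_i$ be the event that cell $i$ is the only one of these cells that is on and that, if $f_i'$ lies in a different cell, that cell is off. These events are disjoint, and each has probability at least

$$\tfrac12\,\theta(1-\theta)^{1/\theta-1}\ge\theta/8$$

in $A_v$. Given $\mathcal E_i$, the feature $f_i$ is a fair bit. Since $f_i'\notin{\uparrow}f_i$, the feature $f_i'$ is either 0 or an independent fair bit. So $\psi$ fails with conditional probability at least $1/4$, and summing over $i$ gives $1/32$.

Each flagged vertex thus contributes at least $\omega/128$ to the miss rate. By (2), at most $128Ck=gk$ vertices are flagged.

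It remains to show that they form a vertex cover. Suppose that an edge $e$ has no flagged vertex. Then $z_v$ is clean for all $v\in e$, and at least $L-d/\theta\ge L/2$ cells of $e$ have only clean features. Consider the models of $\Theta$ with $S=e$ in which all $X$-blocks outside these cells vanish. By (i), they satisfy $\psi$. Each of the clean cells has $W_d$ possible assignments, and every other cell has $W_0$. Their number is therefore at least

$$Z(\emptyset)\cdot2^{-d(3\Delta+4)L}\cdot2^{(a-1)L/2}=2^LZ(\emptyset)>C|A|,$$

contradicting (2).

So, whenever a cover of size at most $k$ exists, we find one of size at most $gk$ with probability at least $1/C$. The output can be verified, and (F2) gives NP = RP. $\square$

### Proof of Corollary 4.11

Let $\Phi$ be an $\varepsilon$-necessary disjunction of at most $s$ conditions, with precision at least $p$. Put $\gamma'=\gamma/(2s)$. Since $|[\![\Phi]\!]|\le|A|/p$, every disjunct of recall at least $\gamma'$ has precision at least $\gamma'p$.

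Apply Theorem 4.2 with exception rate $1-\gamma'$, slack $\gamma'$ and precision $\gamma'p$. Replace each such disjunct by the listed condition that the theorem provides, and drop the other disjuncts. The result entails $\Phi$ and has miss rate at most $\varepsilon+\gamma/2$.

Enumerate all disjunctions of at most $s$ listed conditions, count their models by inclusion–exclusion, and select one as in Theorem 4.9. $\square$

### Proof of Theorem 4.12

*(1)* Let $(V,E)$ have maximum degree 3, and let $\gamma=\min\{\zeta/2,1/8\}$. Use one feature for each vertex and each edge. Let $x^v$ have ones exactly at $v$ and its incident edges. The class $A=\{x^v:v\in V\}$ has a polynomial-size decision tree.

Let $S\subseteq V$ have at least five vertices and span $e(S)$ edges. On $\{x^v:v\in S\}$, each feature is the indicator of the empty set, of a vertex of $S$, or of an edge inside $S$. None of these indicators is constantly 1, and no two are complementary. The smallest condition containing these instances therefore has dimension $|S|+e(S)$.

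Let $s\ge|V|/4$ be the independence number; we can try all its possible values. With $\varepsilon=1-s/|V|$ and $|V|$ large, a valid output has dimension at most $s$ and covers a set $S$ with $|S|\ge s-\gamma|V|$. Hence $e(S)\le\gamma|V|$. Deleting one endpoint of each edge inside $S$ leaves an independent set of size at least $s-2\gamma|V|$. The claim follows from (F3).

*(2)* Let $(V,E)$ have $m\ge\binom k2$ edges, where $k\ge4$. Choose $j$ with $4m\le2^j<8m$. Over $|V|+j$ features, let

$$A=\bigl(\{\mathbf 0\}\times\{0,1\}^j\bigr)\ \cup\ \{(\mathbf 1_e,\mathbf 0):e\in E\},$$

where $\mathbf 1_e$ is the indicator of the endpoints of $e$. This class has a polynomial-size decision tree. Set

$$\varepsilon=\frac{m-\binom k2}{|A|},\qquad\gamma=\frac1{2|A|},\qquad p=2^{-k}.$$

Suppose that there is a $k$-clique. Fixing all other vertex features to 0 gives an $\varepsilon$-necessary reason of dimension $j+k$ and precision at least $p$. A valid output thus has dimension at most $j+k$ and misses at most $m-\binom k2$ instances.

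It contains more than half of $\{\mathbf 0\}\times\{0,1\}^j$ and hence, being affine, all of it. The vertex parts of its models are therefore the indicators of unions of at most $k$ fixed disjoint vertex sets. An edge is such a union only if it is one of these sets or joins two singleton sets.

If there are $s$ singleton sets, at most $\binom s2+k-s$ edges are covered. For $k\ge4$, this reaches $\binom k2$ only when $s=k$. So the output reveals a $k$-clique, which can be verified. The stated running time would therefore contradict (F4). $\square$
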